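\RequirePackage{amsmath}
\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{amssymb,enumitem,mdframed,booktabs}

\newcommand{\game}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Prof}{\mathcal{H}}
\newcommand{\sq}{{\square}}
\newcommand{\tri}{{\triangle}}
\newcommand{\bellman}{\mathrm{\Phi}}
\newcommand{\Lo}{\mathrm{\Lambda}}
\newcommand{\Up}{\mathrm{\Gamma}}
\newcommand{\dist}{\textup{\textsc{Dist}}}
\newcommand{\av}{\textup{\textsc{Av}}}
\newcommand{\post}{\textup{\textsc{Post}}}
\newcommand{\goal}{\textup{\textsc{Goal}}}
\newcommand{\lev}{\textup{\textsc{Lev}}}
\newcommand{\ouralg}{\textup{\textsc{Level-BVI}}}
\newcommand{\mypar}[1]{\noindent\textbf{#1}}
\newcommand{\myparskip}[1]{\medskip\noindent\textbf{#1}}
\spnewtheorem{mynotation}[theorem]{Notation}{\itshape}{\mdseries}
\spnewtheorem{mydefinition}[theorem]{Definition}{\bfseries}{\mdseries}
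\spnewtheorem{myproblem}[theorem]{Problem}{\bfseries}{\mdseries}

\begin{document}

\title{Optimal Graph-Based Value Iteration\\ for Stochastic Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Graph-Based Value Iteration for Stochastic Parity Games}
\institute{}
\maketitle

\begin{abstract}
We give a \emph{bounded value iteration} (BVI) for finite turn-based \emph{stochastic parity games} that reaches precision $\varepsilon<1/2$ within $10\,p^{-\lceil r/2\rceil}\log_2(1/\varepsilon)$ iterations. Here at most $r$ states have a probabilistic action, and $p\le 1/2$ is a lower bound on the positive transition probabilities. An iteration solves logarithmically many qualitative games. The exponent is about half of what BVI based on end components needs, even for reachability. The algorithm is optimal among \emph{graph-based} BVIs, whose bounds are justified by the game graph and by expectations of earlier bounds alone. On every game, and after every round of expectations, its bounds are the tightest in this class, and for $r\ge3$ the iteration bound is tight for the class up to a constant factor. The iteration bound extends to all prefix-independent Borel payoffs in $[0,1]$, given a solver for the corresponding almost-sure problems. We also show that the earlier BVI of Phalakarn and Hasuo fails to terminate on a game with four states.
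\keywords{Stochastic parity game \and Bounded value iteration \and Convergence rate \and Fixed point.}
\end{abstract}

\section{Introduction}\label{sec:intro}

\mypar{Stochastic Parity Games.} In a stochastic parity game (SPG), the players Even ($\sq$) and Odd ($\tri$) move a token through a finite set of states. The owner of the current state picks an action, and the action determines the distribution of the next state. States carry priorities, and Even wins if the least priority that recurs forever is even. The \emph{value} of a state is the winning probability that Even can guarantee from it. Parity conditions capture all $\omega$-regular specifications, so computing values is a basic task in the verification and synthesis of probabilistic systems.

\myparskip{Previous Works: Bounded Value Iteration.} Bounded value iteration (BVI) encloses the value between a lower and an upper bound. It improves them by taking one-step expectations, and it stops when they are close. Expectations alone need not close the gap, so they are interleaved with corrections obtained from the game graph. For reachability, the known corrections include collapsing end components \cite{BCC14,HM18}, deflating them \cite{EKKW22}, and computing widest paths \cite{PTHH20,PTH25}.

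Phalakarn and Hasuo \cite{PH26} proposed a BVI for SPGs, called \textsc{SPG-BVI}. It corrects the bounds on end components that it finds by solving qualitative (almost-sure) parity games. Their main theorem asserts that the algorithm terminates with an $\varepsilon$-close answer, and it gives no bound on the number of iterations. Their lower and upper bounds are sound, but we show that they need not converge to each other.

\myparskip{The Speed of BVI.} Let $p\le1/2$ be a lower bound on the positive transition probabilities, and suppose that at most $r$ states have a probabilistic action. For reachability, the classical iteration bounds grow like $p^{-n}$ on Markov decision processes (MDPs) with $n$ states \cite{HM18}, and like $2^{r}$ on games with $r$ fair coin tosses \cite{IM12}. Corrections on end components cannot bring the worst case below order $p^{-(r-1)}$ (Example~\ref{ex:onearm}). This leads to the question of how fast a BVI can be if it may use \emph{every} correction that the game graph justifies.

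\myparskip{This Work: An Optimal Graph-Based BVI.} We answer this question for SPGs. Our algorithm raises the lower bound of a state to $c$ if Even can almost surely either win or see an action played whose expected lower bound is at least $c$. The upper bound is treated dually. Almost-sure regions of this kind were used by Gimbert and Horn \cite{GH10} in a search over orderings of the random vertices. We show that iterating them halves the exponent in the worst case, and that no further reasoning about the graph can improve the resulting bounds.

Our results concern value iteration, and the number of iterations is still exponential in $r$. By methods of a different kind, the values of SPGs can now be approximated in polynomial time \cite{ACIT26}. We do not improve on that running time.

\myparskip{Contributions.} We present the algorithm \ouralg{} (Algorithm~\ref{alg:main}) and prove the following for every precision $0<\varepsilon<1/2$.
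\begin{enumerate}
\item It returns an $\varepsilon$-close value within $10\,p^{-\lceil r/2\rceil}\log_2(1/\varepsilon)$ iterations (Theorem~\ref{thm:main}). With $m$ state-action pairs, an iteration solves at most $2\lceil\log_2(m+1)\rceil$ qualitative SPGs. The same iteration bound holds for every prefix-independent Borel payoff in $[0,1]$, with the corresponding almost-sure problems in place of qualitative SPGs. To our knowledge, the exponent $\lceil r/2\rceil$ is new for graph-based BVI even on reachability games.
\item On every SPG and for every $i$, its $i$-th bounds are at least as tight as those of any graph-based BVI after $i$ rounds of expectations (Theorem~\ref{thm:instance}). This class (Definition~\ref{def:graphbased}) allows all the corrections mentioned above.
\item For $r\ge3$, every graph-based BVI needs at least $\frac16\,p^{-\lceil r/2\rceil}\ln\frac1{2\varepsilon}$ rounds in the worst case (Theorem~\ref{thm:lower}).
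\end{enumerate}
In addition, we give a four-state SPG on which \textsc{SPG-BVI} runs forever whenever $\varepsilon\le1/8$ (Proposition~\ref{prop:counter}).

\myparskip{Organization.} Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:related} discusses earlier work and states the results that we use. Section~\ref{sec:alg} contains the algorithm, its analysis and the comparison with \cite{PH26}. Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}\label{sec:prelim}

\begin{mynotation}
We write $\dist(X)$ for the probability distributions on a finite set $X$. Real-valued functions are added and compared pointwise, and a number also stands for a constant function. We write $\bot$ and $\top$ for the constant functions $0$ and $1$.
\end{mynotation}

\subsection{Stochastic Parity Games}\label{subsec:game}

\begin{mydefinition}[stochastic parity game $\game$]\label{def:game}
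An \emph{SPG} $\game$ has a finite set of \emph{states} $S=S_\sq\uplus S_\tri$, divided between Even and Odd, and a finite nonempty set $\av(s)$ of \emph{actions} at each state $s$. A \emph{move} of $s$ is a pair $e=(s,a)$ with $a\in\av(s)$. We write $M(s)$ for the moves of $s$, $M$ for all moves, and $m:=|M|$. The game also has a \emph{transition function} $\delta:M\to\dist(S)$ and a \emph{priority function} $\mathcal P:S\to\mathbb N$.
\end{mydefinition}

The \emph{successors} of a move $e$ form the set $\post(e):=\{t\in S:\delta(e,t)>0\}$. A state is \emph{probabilistic} if one of its moves has at least two successors. Throughout the paper, the integer $r$ is an upper bound on the number of probabilistic states, and $p\in(0,1/2]$ is a lower bound on the positive numbers $\delta(e,t)$.

A \emph{path} is a finite or infinite sequence $s_0e_0s_1e_1\ldots$ with $e_j\in M(s_j)$ and $s_{j+1}\in\post(e_j)$. A finite path ends in a state. A \emph{strategy} of a player assigns a distribution on $M(s)$ to every finite path that ends in a state $s$ of that player. Strategies $\sigma$ of Even and $\tau$ of Odd, together with an initial state $s$, induce a probability measure on infinite paths. Its expectation is denoted by $\mathbb E^{\sigma,\tau}_s$.

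\myparskip{Parity Objective and Other Payoffs.} A \emph{payoff} is a Borel function $\pi$ from infinite paths to $[0,1]$ that is \emph{prefix-independent}: deleting a finite prefix of a path does not change $\pi$. The \emph{parity payoff} is $1$ if the least priority seen infinitely often is even, and $0$ otherwise. Other examples are the indicators of Rabin, Streett and Muller conditions, and the mean payoff for rewards in $[0,1]$. Reachability becomes a parity objective once the targets are made absorbing. We use the parity payoff unless we say otherwise. A \emph{sink won by a player} is an absorbing state whose loop is winning for that player.

\begin{mydefinition}[value function $\V$]\label{def:value}
The \emph{value} of $s\in S$ for a payoff $\pi$ is
\[
\V(s):=\sup_\sigma\inf_\tau\mathbb E^{\sigma,\tau}_s[\pi]=\inf_\tau\sup_\sigma\mathbb E^{\sigma,\tau}_s[\pi].
\]
\end{mydefinition}

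The two expressions agree by \cite{Mar98,MS98}. Consequently, exchanging the players and replacing $\pi$ by $1-\pi$ turns $\V$ into $1-\V$. We refer to this symmetry as \emph{duality}.

\subsection{Bellman Operator}\label{subsec:bellman}

\begin{mydefinition}[expectation $\phi_f$, Bellman operator $\bellman$]
For $f\in[0,1]^S$, define $\phi_f\in[0,1]^M$ by $\phi_f(e):=\sum_{t\in S}\delta(e,t)f(t)$. Let $(\bellman f)(s)$ be the maximum of $\phi_f$ on $M(s)$ if $s\in S_\sq$, and its minimum on $M(s)$ if $s\in S_\tri$.
\end{mydefinition}

Prefix independence gives $\bellman\V=\V$. However, every constant function is also a fixed point of $\bellman$, so iterating $\bellman$ from $\bot$ or $\top$ gives no information. We will replace $\bellman$ by two monotone operators, one with least fixed point $\V$ and one with greatest fixed point $\V$.

\section{Related Work}\label{sec:related}

\subsection{Solving Qualitative SPGs}\label{subsec:qual}

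A player \emph{wins} a set of infinite paths \emph{almost surely} from $s$ if one of that player's strategies gives the set probability $1$ against all strategies of the opponent. To solve a \emph{qualitative SPG} is to find the states from which a given player wins that player's parity objective almost surely. This can be done directly \cite{HSTZ16} or through non-stochastic parity games \cite{CJH03}. We use two known results.

\begin{theorem}[\cite{Cha07,GH10}]\label{thm:dichotomy}
Consider a finite turn-based stochastic game with a prefix-independent Borel winning condition for Even. Both players have optimal strategies, and if no state has value $0$, then all states have value $1$. Hence either Even wins almost surely from every state, or Odd wins the complementary condition almost surely from some state.
\end{theorem}

\begin{theorem}[\cite{CJH04,Zie04}]\label{thm:positional}
In an SPG, both players have optimal strategies that are pure and memoryless. Hence the almost-sure winning states of each player depend on $\delta$ only through the sets $\post(e)$.
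\end{theorem}

We will meet conditions of the form ``$W$ holds or a move in $X$ is played'', where $W$ is prefix-independent. Such a condition becomes prefix-independent when the moves in $X$ are redirected to a winning sink. Under an almost-sure winning strategy, every state that can occur before a move in $X$ is itself almost-sure winning, because the rest of the strategy wins from there.

\subsection{Solving Quantitative SPGs}\label{subsec:quant}

\begin{mdframed}
\begin{myproblem}[quantitative SPG problem]\label{prob:quant}
The input is an SPG $\game$, a state $s_{\mathrm{init}}$ and a precision $0<\varepsilon<1/2$. The task is to find a number that is \emph{$\varepsilon$-close} to $\V(s_{\mathrm{init}})$, that is, at distance at most $\varepsilon$ from it.
\end{myproblem}
\end{mdframed}

The problem can be solved by strategy iteration \cite{CH06,HSTZ17}. Asadi et al.\ \cite{ACIT26} solve it in polynomial time, even for concurrent games. They pass to a discounted game and run a search procedure adapted from a preprint of OpenAI.

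Apart from \cite{PH26}, two works are close to our algorithm. Gimbert and Horn \cite{GH10} reduce the computation of values to almost-sure problems by searching over orderings of the random vertices. In our algorithm the current bounds supply the ordering. Ibsen-Jensen and Miltersen \cite{IM12} treat reachability games with $r$ fair coin tosses. They alternate expectations with the solution of the \emph{non-stochastic} part of the game, and obtain exact values after $O(r2^r)$ iterations. Our corrections also pass through probabilistic moves, and this is what lowers the exponent.

Relations between values that hold for all choices of the positive probabilities were studied for MDPs by Le Roux and P\'erez \cite{LP18}, who showed that their \emph{never-worse relation} is coNP-complete. A graph-based BVI may use all such relations at no cost. Some variants of value iteration use the probabilities in further ways: they extrapolate \cite{QK18}, test guessed values \cite{HK20,CJSS25}, or solve MDPs \cite[Algorithm~1]{KMW23}. These are not graph-based, and our optimality results make no claim about them.

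\section{Our BVI Algorithm for SPG}\label{sec:alg}

\subsection{Intuition}\label{subsec:intuition}

Suppose that $\ell\le\V$. Once a move $e$ with $\phi_\ell(e)\ge c$ is played, Even can secure an expected payoff of $c$. So if she can almost surely either win the game or see such a move played, the value is at least $c$. Our update applies this argument with the best $c$ for every state. It does not select any actions, so it is not sensitive to near-ties between them.

The rate comes from two paths. Start at a state where the gap between the bounds is largest. We find a path along which the lower bound never increases, and a path along which the upper bound never decreases. Both end in states without a gap. If the iteration makes little progress, then the gap can fall only slowly along these paths, and we lose a factor $1/p$ in this estimate at each probabilistic state. A state on both paths must again have the largest gap. So the parts of the paths on which the gap falls are disjoint, and one of them has at most about $r/2$ probabilistic states.

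\subsection{Algorithm}\label{subsec:alg}

The next two definitions apply to an arbitrary payoff $\pi$.

\begin{mydefinition}[almost-sure level $\lev$]\label{def:level}
For $y\in[0,1]^M$ and $c\in\mathbb R$, consider the following sets of infinite paths $\rho$:
\begin{align*}
\goal_\sq(y,c)&:=\{\rho:\pi(\rho)\ge c\text{, or $\rho$ contains a move $e$ with }y(e)\ge c\},\\
\goal_\tri(y,c)&:=\{\rho:\pi(\rho)\le c\text{, or $\rho$ contains a move $e$ with }y(e)\le c\}.
\end{align*}
The \emph{almost-sure levels} $\lev_\sq(y),\lev_\tri(y)\in[0,1]^S$ are given by
\begin{align*}
\lev_\sq(y)(s)&:=\sup\{c:\text{Even wins $\goal_\sq(y,c)$ almost surely from $s$}\},\\
\lev_\tri(y)(s)&:=\inf\{c:\text{Odd wins $\goal_\tri(y,c)$ almost surely from $s$}\}.
\end{align*}
\end{mydefinition}

The set $\goal_\sq(y,c)$ shrinks as $c$ grows. Thus Even wins it almost surely from $s$ for every $c<\lev_\sq(y)(s)$, and dually for Odd.

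\begin{mydefinition}[operators $\Lo$ and $\Up$]\label{def:ops}
For $f\in[0,1]^S$, put $\Lo f:=\lev_\sq(\phi_f)$ and $\Up f:=\lev_\tri(\phi_f)$. For the analysis, we extend these functions to moves by
\begin{align*}
(\Lo f)(e)&:=\max\Bigl(\phi_f(e),\ \min_{t\in\post(e)}(\Lo f)(t)\Bigr),\\
(\Up f)(e)&:=\min\Bigl(\phi_f(e),\ \max_{t\in\post(e)}(\Up f)(t)\Bigr).
\end{align*}
Inequalities between such functions refer to states unless we mention moves.
\end{mydefinition}

Duality exchanges the two operators, with $f$ replaced by $1-f$.

\begin{mdframed}
\begin{mydefinition}[\ouralg]
The algorithm \ouralg{} for Problem~\ref{prob:quant} computes $\ell_i:=\Lo^i\bot$ and $u_i:=\Up^i\top$, as shown in Algorithm~\ref{alg:main}.
\end{mydefinition}
\end{mdframed}

\begin{algorithm}[t]
\caption{$\ouralg(\game,s_{\mathrm{init}},\varepsilon)$.}\label{alg:main}
\DontPrintSemicolon
$\ell_0\gets\bot$; $u_0\gets\top$; $i\gets0$\;
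\While{$u_i(s_{\mathrm{init}})-\ell_i(s_{\mathrm{init}})>2\varepsilon$}{
  $i\gets i+1$\;
  $\ell_i\gets\lev_\sq(\phi_{\ell_{i-1}})$; $u_i\gets\lev_\tri(\phi_{u_{i-1}})$\tcp*[r]{Proposition~\ref{prop:cost}}
}
\Return $\frac12\bigl(\ell_i(s_{\mathrm{init}})+u_i(s_{\mathrm{init}})\bigr)$\;
\end{algorithm}

For parity, one binary search finds the levels of all states together.

\begin{proposition}\label{prop:cost}
For the parity payoff, the supremum and infimum in Definition~\ref{def:level} are attained. Each of $\lev_\sq(y)$ and $\lev_\tri(y)$ can be computed by solving at most $\lceil\log_2(m+1)\rceil$ qualitative SPGs with $|S|+2$ states.
\end{proposition}
\begin{proof}
By duality, it suffices to treat Even. Let $C:=\{y(e):e\in M\}\cup\{1\}$. The set $\goal_\sq(y,c)$ contains all paths if $c\le\min C$, and none if $c>1$. It does not change while $c$ ranges over $(c',c'']$, for consecutive elements $c'<c''$ of $C$. So every level is attained and lies in $C$.

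We maintain a partition of $C$ into intervals, called blocks, and we record for each state the block that contains its level. At first $C$ is the only block. In one step, we split every block $I$ with $|I|\ge2$ into a lower and an upper half, and we let $c_I>0$ be the least element of the upper half. We add one sink won by each player. For every move $e$ of a state with block $I$, we make the following changes. If $y(e)\ge c_I$, then $e$ leads to Even's sink. Otherwise, successors with a higher block are replaced by Even's sink, and successors with a lower block by Odd's sink.

In $\game$, the states with a higher block are almost-sure winning for $\goal_\sq(y,c_I)$. Those with a lower block are not, so an almost-sure winning strategy avoids them until a move with $y(e)\ge c_I$ is played. Hence a state with block $I$ is almost-sure winning in the modified SPG if and only if its level is at least $c_I$. One qualitative SPG thus halves all blocks, and $|C|\le m+1$. \qed
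\end{proof}

\subsection{Examples}\label{subsec:example}

\begin{example}\label{ex:four}
Consider the SPG with a state $s$ of Odd, a state $t$ of Even, and two sinks $w$ and $z$. The priority of $z$ is $1$, and all other priorities are $0$. The moves of $s$ and $t$ are as follows.
\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccccc}
\toprule
move & $(s,\alpha)$ & $(s,\beta)$ & $(s,\gamma)$ & $(t,\alpha)$ & $(t,\beta)$\\
\midrule
distribution & $s$ & $t$ & $\frac34w+\frac14z$ & $s$ & $\frac12t+\frac14w+\frac14z$\\
\bottomrule
\end{tabular}
\end{center}
If Even always plays $\alpha$, then Odd loses unless he eventually plays $\gamma$. If Odd always plays $\gamma$, then Even wins with probability at most $3/4$. So $\V(s)=\V(t)=3/4$.

We list functions in the order $s,t,w,z$. The first iteration gives $\ell_1=(0,0,1,0)$ and $u_1=(1,1,1,0)$. Next, $\phi_{\ell_1}(s,\gamma)=3/4$, and by playing $\alpha$ Even either wins or sees $(s,\gamma)$ played. Also $\phi_{u_1}(s,\gamma)=\phi_{u_1}(t,\beta)=3/4$, and Odd can force one of these two moves. Hence $\ell_2=u_2=(\frac34,\frac34,1,0)=\V$.
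\end{example}

\begin{example}\label{ex:onearm}
Let $r\ge2$, and consider a Markov chain with states $1,\dots,r$ and one sink won by each player. A state $j<r$ goes to $j+1$ with probability $p$ and to $1$ otherwise. The state $r$ goes to each sink with probability $1/2$. The move of $r$ is played almost surely from each of $1,\dots,r$, so $\ell_2=u_2=\V$.

The sinks are the only end components. Corrections on end components, including those of \textsc{SPG-BVI}, therefore only fix the values of the sinks, and the rest is plain iteration of $\bellman$. After $i$ such steps, the gap at state $1$ is the probability of avoiding the sinks for $i$ steps, which is at least $(1-p^{r-1})^i$. These algorithms need $\mathrm\Omega\bigl(p^{-(r-1)}\ln\frac1{2\varepsilon}\bigr)$ iterations.
\end{example}

\subsection{Correctness and Convergence}\label{subsec:proofs}

In this subsection, $\pi$ is an arbitrary payoff in the sense of Section~\ref{subsec:game}. We first prove soundness. We then construct the two paths of Section~\ref{subsec:intuition} and derive the rate from them.

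\begin{lemma}\label{lem:basic}
Let $f\in[0,1]^S$ and $y,y'\in[0,1]^M$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $c\ge0$ and $y\le y'+c$, then $\lev_\sq(y)\le\lev_\sq(y')+c$ and $\lev_\tri(y)\le\lev_\tri(y')+c$. In particular, $\Lo$ and $\Up$ are monotone.
\item Once a move $e$ with $(\Lo f)(e)>c$ is played, Even can win $\goal_\sq(\phi_f,c)$ almost surely. Once a move $e$ with $(\Up f)(e)<c$ is played, Odd can win $\goal_\tri(\phi_f,c)$ almost surely.
\item The inequality $(\Lo f)(e)\le(\Lo f)(s)$ holds for all $e\in M(s)$ if $s\in S_\sq$, and for some $e\in M(s)$ if $s\in S_\tri$. The inequality $(\Up f)(e)\ge(\Up f)(s)$ holds for all $e\in M(s)$ if $s\in S_\tri$, and for some $e\in M(s)$ if $s\in S_\sq$. In particular, $\Up f\le\bellman f\le\Lo f$.
\item $\Lo\V=\V=\Up\V$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For every $x\in\mathbb R$, we have $\goal_\sq(y,x)\subseteq\goal_\sq(y',x-c)$ and $\goal_\tri(y',x)\subseteq\goal_\tri(y,x+c)$. By duality, it suffices to prove the other items for $\Lo$.

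(ii) If $\phi_f(e)>c$, the goal is met by $e$ itself. Otherwise, all successors of $e$ have level greater than $c$, and Even continues with an almost-sure winning strategy from the successor that is drawn.

(iii) Let $c$ be less than the maximum of $\Lo f$ on $M(s)$ if $s\in S_\sq$, and less than its minimum on $M(s)$ if $s\in S_\tri$. By (ii), Even wins $\goal_\sq(\phi_f,c)$ almost surely from $s$, so $(\Lo f)(s)\ge c$.

(iv) Suppose that Even wins $\goal_\sq(\phi_\V,c)$ almost surely from $s$, and let $\theta>0$. She follows her winning strategy until a move $e$ with $\phi_\V(e)\ge c$ is played. She then switches to a strategy that is $\theta$-optimal from the next state. Conditioned on a switch, her expected payoff is at least $c-\theta$. On the paths without a switch, $\pi\ge c$ almost surely. Letting $\theta\to0$ gives $\V(s)\ge c$, so $\Lo\V\le\V$. Conversely, $\Lo\V\ge\bellman\V=\V$ by (iii). \qed
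\end{proof}

\begin{proposition}\label{prop:sound}
For all $i\in\mathbb N$, we have $\ell_i\le\ell_{i+1}\le\V\le u_{i+1}\le u_i$.
\end{proposition}
\begin{proof}
Apply the monotone operator $\Lo^i$ to $\bot\le\Lo\bot\le\Lo\V=\V$. The upper bounds are dual. \qed
\end{proof}

For the next definition and the three lemmas after it, we fix arbitrary $\ell,u\in[0,1]^S$ and put
\[
\ell':=\Lo\ell,\qquad u':=\Up u,\qquad Z:=\{s\in S:u'(s)\le\ell'(s)\}.
\]

\begin{mydefinition}[admissible moves, descending and ascending paths]\label{def:adm}
A move $e\in M(s)$ is \emph{admissible} if $\ell'(e)\le\ell'(s)$ and $u'(e)\ge u'(s)$. A path of admissible moves is \emph{descending} if each move $e$ on it is followed by a state that minimizes $\ell'$ on $\post(e)$. It is \emph{ascending} if each move $e$ on it is followed by a state that maximizes $u'$ on $\post(e)$.
\end{mydefinition}

By Definition~\ref{def:ops}, $\ell'$ never increases along a descending path, and $u'$ never decreases along an ascending path. By Lemma~\ref{lem:basic}(iii), every state $s$ has an admissible move. By the same item, an inadmissible move $e\in M(s)$ satisfies $\ell'(e)>\ell'(s)$ if $s\in S_\tri$, and $u'(e)<u'(s)$ if $s\in S_\sq$.

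\begin{lemma}\label{lem:paths}
From every state, there are a descending path to $Z$ and an ascending path to $Z$, neither of which repeats a state.
\end{lemma}
\begin{proof}
Repetitions can be cut out, and the two claims are dual. So let $R$ be the set of states reachable from a given state by descending paths, and suppose for a contradiction that $R\cap Z=\emptyset$.

Let $\lambda$ be the minimum of $\ell'$ on $R$, and let $T:=\{t\in R:\ell'(t)=\lambda\}$. Consider an admissible move of a state in $T$. Its successors with least $\ell'$ belong to $R$. Hence each of its successors lies in $T$ or has $\ell'>\lambda$. Since $u'>\lambda$ on $T$, we can choose $c$ with
\[
\lambda<c<\min_{t\in T}u'(t)
\]
such that all states and moves with $\ell'>\lambda$ also have $\ell'>c$.

Consider the game on $T$ in which only admissible moves are allowed and every successor outside $T$ is replaced by a sink won by Even. Let Even win a path that stays in $T$ if $\pi\ge c$. Theorem~\ref{thm:dichotomy} leaves two cases for this auxiliary game.

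\emph{Case 1: Even wins almost surely from every state.} Let her follow a winning strategy in $\game$, from a state of $T$, until Odd plays an inadmissible move or the path leaves $T$. In the first event, the move has $\ell'>c$, and Lemma~\ref{lem:basic}(ii) applies. In the second event, the new state has $\ell'>c$. In both events she can go on to win $\goal_\sq(\phi_\ell,c)$ almost surely. On the paths where neither event occurs, $\pi\ge c$ almost surely. Thus $\ell'\ge c>\lambda$ on $T$, a contradiction.

\emph{Case 2: the set $D\subseteq T$ of states from which Odd wins almost surely is nonempty.} Let $\kappa$ be the maximum of $u'$ on $D$, so that $\kappa>c$. Choose $c'\in(c,\kappa)$ such that all moves with $u'<\kappa$ also have $u'<c'$. Let Odd follow a winning strategy in $\game$, from a state of $D$, until Even plays an inadmissible move. Up to that moment the path stays in $D$. Such a move $e$ therefore has $u'(e)<\kappa$, and hence $u'(e)<c'$. By Lemma~\ref{lem:basic}(ii), Odd can go on to win $\goal_\tri(\phi_u,c')$ almost surely. On the paths without such a move, $\pi<c<c'$ almost surely. Thus $u'\le c'<\kappa$ on $D$, a contradiction. \qed
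\end{proof}

Let $g:=\max_{s\in S}(u'-\ell')(s)$ be the largest gap, and define the \emph{deficit} of a state by
\[
d(s):=g-(u'-\ell')(s)\ge0.
\]
Note that $d\ge g$ on $Z$. The next lemma is a quantitative form of the \emph{maximality inheritance} principle of \cite{PTH25}, which is also used in \cite{PH26}.

\begin{lemma}\label{lem:step}
Suppose that $\ell'\le\ell+\xi$ and $u'\ge u-\xi$, where $\xi\ge0$. Let $e\in M(s)$ be admissible, and let $t\in\post(e)$. Then $\delta(e,t)\,d(t)\le d(s)+2\xi$. If $\post(e)=\{t\}$, then $d(t)\le d(s)$.
\end{lemma}
\begin{proof}
Admissibility and the hypothesis give
\[
(u'-\ell')(s)\le\phi_u(e)-\phi_\ell(e)\le\phi_{u'}(e)-\phi_{\ell'}(e)+2\xi .
\]
Subtracting from $g$ yields $\sum_{t'}\delta(e,t')\,d(t')\le d(s)+2\xi$, and all terms of the sum are nonnegative. If $\post(e)=\{t\}$, then $\ell'(t)\le\ell'(e)\le\ell'(s)$ and $u'(t)\ge u'(e)\ge u'(s)$. \qed
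\end{proof}

We use this lemma as follows. Consider a path of admissible moves from a state with deficit $0$ to $Z$. Suppose that each of its steps has probability at least $p$, and that at most $k$ of its steps start at probabilistic states. These steps turn a deficit $x$ into at most $(x+2\xi)/p$, and the other steps do not increase the deficit. Since $p\le1/2$, the hypothesis of Lemma~\ref{lem:step} implies
\begin{equation}\label{eq:path}
g\le2\xi\sum_{j=1}^{k}p^{-j}\le4\xi p^{-k}.
\end{equation}

\begin{lemma}\label{lem:compare}
If $\ell'\le\ell+\xi$ and $u'\ge u-\xi$, where $\xi\ge0$, then $u'-\ell'\le4\xi\,p^{-\lceil r/2\rceil}$.
\end{lemma}
\begin{proof}
We may assume $g>0$. Pick a state $s^*$ with $d(s^*)=0$, and take the two paths from $s^*$ to $Z$ given by Lemma~\ref{lem:paths}. A state $t$ on both paths satisfies $\ell'(t)\le\ell'(s^*)$ and $u'(t)\ge u'(s^*)$, and therefore $d(t)=0$.

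Both paths end with a positive deficit. From each path, keep only the suffix that starts at its last state of deficit $0$. The deficit rises in the first step of a suffix, so its first state is probabilistic by Lemma~\ref{lem:step}. In particular, at most $r-1$ probabilistic states have a positive deficit. All later states of the two suffixes have a positive deficit, so none of them lies on both suffixes. Hence one suffix contains at most
\[
1+\lfloor(r-1)/2\rfloor=\lceil r/2\rceil
\]
probabilistic states. Apply \eqref{eq:path} to this suffix. \qed
\end{proof}

It remains to obtain functions $\ell,u$ with a small $\xi$ from the iterates. We take a minimum of shifted iterates, a standard device for monotone homogeneous maps (cf.\ \cite{GG04}).

\begin{proposition}\label{prop:halving}
Let $g_i:=\max_{s\in S}(u_i-\ell_i)(s)$ and $N:=\lceil8p^{-\lceil r/2\rceil}\rceil$. Then $g_{i+N+1}\le g_i/2$ for all $i\in\mathbb N$.
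\end{proposition}
\begin{proof}
Put $\xi:=g_i/N$ and
\[
\ell:=\min_{0\le j\le N}\bigl(\ell_{i+j}+(N-j)\xi\bigr),\qquad
u:=\max_{0\le j\le N}\bigl(u_{i+j}-(N-j)\xi\bigr).
\]
Then $0\le\ell\le\ell_{i+N}\le\V\le u_{i+N}\le u\le1$. For $1\le j\le N$, we apply Lemma~\ref{lem:basic}(i) to $\ell\le\ell_{i+j-1}+(N-j+1)\xi$ and obtain
\[
\Lo\ell\le\ell_{i+j}+(N-j)\xi+\xi .
\]
This also holds for $j=0$, because $\Lo\ell\le\V\le u_i\le\ell_i+N\xi$. Taking the minimum over $j$ gives $\Lo\ell\le\ell+\xi$. Dually, $\Up u\ge u-\xi$. By monotonicity and Lemma~\ref{lem:compare},
\[
u_{i+N+1}-\ell_{i+N+1}\le\Up u-\Lo\ell\le\frac{4g_i}{N}\,p^{-\lceil r/2\rceil}\le\frac{g_i}2 .\tag*{\qed}
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\game$ have at most $r$ probabilistic states, let its positive transition probabilities be at least $p\in(0,1/2]$, and let $0<\varepsilon<1/2$. Consider the parity payoff, or any other prefix-independent Borel payoff in $[0,1]$ with the levels of Definition~\ref{def:level}. Then \ouralg{} stops after at most
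\[
10\,p^{-\lceil r/2\rceil}\log_2(1/\varepsilon)
\]
iterations, and its output is $\varepsilon$-close to $\V(s_{\mathrm{init}})$.
\end{theorem}
\begin{proof}
We have $g_0=1$, so $\lceil\log_2\frac1{2\varepsilon}\rceil\le\log_2(1/\varepsilon)$ halvings suffice. By Proposition~\ref{prop:halving}, each takes at most $N+1\le10\,p^{-\lceil r/2\rceil}$ iterations. By Proposition~\ref{prop:sound}, the output is the midpoint of an interval of length at most $2\varepsilon$ that contains $\V(s_{\mathrm{init}})$. \qed
\end{proof}

\begin{corollary}\label{cor:fix}
If $\Lo f\le f$, then $\V\le f$. If $f\le\Up f$, then $f\le\V$. Thus $\V$ is the least fixed point of $\Lo$, the greatest fixed point of $\Up$, and their only common fixed point.
\end{corollary}
\begin{proof}
If $\Lo f\le f$, then $\ell_i\le f$ for all $i$ by induction, and $\ell_i\to\V$. The second claim is dual. The rest follows from Lemma~\ref{lem:basic}(iv). \qed
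\end{proof}

\subsection{Optimality}\label{subsec:opt}

We return to the parity payoff. To describe what the game graph can justify, we let the positive probabilities vary.

\begin{mydefinition}[variant, profile]
A \emph{variant} of $\game$ is an SPG that differs from $\game$ at most in its transition function and has the same sets $\post(e)$. The \emph{profile} of $\game$ is the vector in $[0,1]^{S\cup M}$ that equals $\V$ on $S$ and $\phi_\V$ on $M$. The profile of a variant is defined in the same way from its own values and probabilities. We write $\Prof$ for the closure of the set of profiles of all variants of $\game$.
\end{mydefinition}

\begin{mydefinition}[graph-based BVI]\label{def:graphbased}
A \emph{graph-based run} on $\game$ is a sequence of pairs $L_i,U_i\in[0,1]^{S\cup M}$ with $L_0=0$ and $U_0=1$ that satisfies the following in every \emph{round} $i\ge1$. Let $B_i$ be the set of vectors $v\in[0,1]^{S\cup M}$ with
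\[
L_{i-1}\le v\le U_{i-1}\ \text{ on }S\cup M,\qquad \phi_{L_{i-1}}\le v\le\phi_{U_{i-1}}\ \text{ on }M,
\]
where the expectations are taken in $\game$. Then $L_i\le v\le U_i$ on $S\cup M$ for all $v\in\Prof\cap B_i$. A BVI is \emph{graph-based} if its bounds form a graph-based run.
\end{mydefinition}

In words, a round takes the expectations of the current bounds, and it may then draw any conclusion that follows from the resulting intervals and from membership in $\Prof$. There is no limit on its computation, and it may choose its conclusions with full knowledge of $\delta$. By induction, the profile of $\game$ lies in every $B_i$, so graph-based runs are sound.

Every non-strict inequality between minima and maxima of coordinates that holds for all profiles also holds on $\Prof$. The Bellman equations are of this form. So are the facts behind qualitative precomputation, the collapsing and deflating of end components, widest paths, and the exit values of \cite{PH26}. When we count rounds, a precomputation is the first round, and an iteration that takes expectations several times in succession consists of several rounds.

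By Theorem~\ref{thm:positional}, the maps $\lev_\sq$ and $\lev_\tri$ are the same for all variants. For $i\ge1$, we regard $\ell_i=\Lo\ell_{i-1}$ as a vector on $S\cup M$ by Definition~\ref{def:ops}, and we let $\ell_0$ be $0$ on $M$. Proposition~\ref{prop:sound} gives, for every move $e$ and every $i\ge1$,
\begin{equation}\label{eq:moves}
\max\Bigl(\ell_{i-1}(e),\ \phi_{\ell_{i-1}}(e),\ \min_{t\in\post(e)}\ell_i(t)\Bigr)\le\ell_i(e)\le\phi_{\ell_i}(e)\le\phi_\V(e).
\end{equation}
We will show that $\ell_i$ is a limit of profiles. No graph-based argument can then rule out that $\ell_i$ is already the value.

\begin{lemma}\label{lem:closed}
Let $i\ge1$, and let $y$ be the restriction of $\ell_i$ to $M$. Then $\lev_\sq(y)\le\ell_i\le\lev_\tri(y)$ on $S$.
\end{lemma}
\begin{proof}
Let $c<\lev_\sq(y)(s)$. From $s$, Even can almost surely obtain $\pi>c$ or a move with $\ell_i(e)>c$. By Lemma~\ref{lem:basic}(ii), she wins $\goal_\sq(\phi_{\ell_{i-1}},c)$ almost surely. So $\ell_i(s)\ge c$, which proves the first inequality.

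For the second inequality, fix $c>0$. We prove the following claim by induction on $j$. If $\ell_j(s)\ge c$, then Even has a strategy from $s$ that, against every strategy of Odd, gives positive probability to the paths that satisfy her parity objective and use only moves with $\ell_j(e)\ge c$.

The claim is vacuous for $j=0$. For $j\ge1$, call a move a \emph{target} if $\phi_{\ell_{j-1}}(e)\ge c$. Even follows an almost-sure winning strategy for $\goal_\sq(\phi_{\ell_{j-1}},c)$, which exists by Proposition~\ref{prop:cost}. Every move that can occur before the first target has only successors with $\ell_j\ge c$. So these moves, and also the targets, have $\ell_j(e)\ge c$. If a target is played with probability $0$, the parity objective holds almost surely and we are done. Every target has a successor $t$ with $\ell_{j-1}(t)\ge c$. If such a successor is drawn after the first target, Even switches to the strategy for $j-1$ from $t$. Since $\ell_{j-1}\le\ell_j$ on moves, this proves the claim.

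Now let $c=\ell_i(s)>0$. By the claim, Odd does not win $\goal_\tri(y,x)$ almost surely from $s$ for any $x<c$. Hence $\lev_\tri(y)(s)\ge\ell_i(s)$. \qed
\end{proof}

\begin{lemma}\label{lem:realize}
For every $i\ge1$, the vector $\ell_i\in[0,1]^{S\cup M}$ belongs to $\Prof$.
\end{lemma}
\begin{proof}
Let $y$ be the restriction of $\ell_i$ to $M$. Call a successor of a move $e$ \emph{low} if it minimizes $\ell_i$ on $\post(e)$, and let $\delta^-(e)$ be the distribution $\delta(e)$ conditioned on the low successors. By \eqref{eq:moves}, $y(e)$ lies between the expectations of $\ell_i$ under $\delta^-(e)$ and under $\delta(e)$. So some convex combination $\delta_0(e)$ of these two distributions gives $\ell_i$ the expectation $y(e)$.

For $0<\theta<1$, the transition function $\delta_\theta:=(1-\theta)\delta_0+\theta\delta$ defines a variant $\game_\theta$. We denote its expectations, operators and value function by $\phi^\theta$, $\Lo_\theta$, $\Up_\theta$ and $\V_\theta$. By construction,
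\begin{equation}\label{eq:variant}
\phi_{\ell_{i-1}}\le y\le\phi^\theta_{\ell_i}\le y+\theta\quad\text{on }M,
\end{equation}
and every low successor $t$ of a move $e$ has $\delta_\theta(e,t)\ge\delta(e,t)\ge p$. We take $\theta$ smaller than every positive difference between two values of $\ell_i$ on $S$.

By \eqref{eq:variant} and Lemma~\ref{lem:closed}, we have $\Up_\theta\ell_i\ge\lev_\tri(y)\ge\ell_i$. Corollary~\ref{cor:fix}, applied to $\game_\theta$, gives $\V_\theta\ge\ell_i$.

To bound $\V_\theta$ from above, we apply Lemmas~\ref{lem:paths} and~\ref{lem:step} in $\game_\theta$ with $\ell:=\ell_i$, $u:=\V_\theta$ and $\xi:=\theta$. Here $u'=\V_\theta$. By \eqref{eq:variant} and Lemmas~\ref{lem:basic}(i) and~\ref{lem:closed}, the function $\ell'=\Lo_\theta\ell_i$ satisfies
\[
\ell_i\le\ell'\le\lev_\sq(y)+\theta\le\ell_i+\theta .
\]
So the hypothesis of Lemma~\ref{lem:step} holds. By the choice of $\theta$, every successor that minimizes $\ell'$ is low. Hence every step of a descending path has probability at least $p$ in $\game_\theta$, however small $\theta$ is. Take a descending path without repetitions from a state of deficit $0$ to $Z$. Then \eqref{eq:path} with $k=r$ gives $\V_\theta-\ell'\le4\theta p^{-r}$.

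Altogether, $\ell_i\le\V_\theta\le\ell_i+\theta(1+4p^{-r})$ on $S$. As $\theta\to0$, we get $\V_\theta\to\ell_i$ on $S$, and then $\phi^\theta_{\V_\theta}\to y$ by \eqref{eq:variant}. So the profiles of the games $\game_\theta$ converge to $\ell_i$. \qed
\end{proof}

\begin{theorem}\label{thm:instance}
On SPGs, \ouralg{} is graph-based, with one round per iteration. For every SPG, every graph-based run $(L_i,U_i)$ on it and every $i\in\mathbb N$,
\[
L_i\le\ell_i\le\V\le u_i\le U_i\quad\text{on }S.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(iv), every profile $v$ satisfies $v|_S=\lev_\sq(v|_M)=\lev_\tri(v|_M)$. The levels are continuous by Lemma~\ref{lem:basic}(i), so these equations hold for all $v\in\Prof$. Therefore $\phi_{\ell_{i-1}}\le v|_M\le\phi_{u_{i-1}}$ implies $\ell_i\le v|_S\le u_i$ for $v\in\Prof$. So our bounds on states, together with the bounds $0$ and $1$ on moves, form a graph-based run.

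For an arbitrary graph-based run, we show $L_i\le\ell_i$ on $S\cup M$ by induction. This is clear for $i=0$. If it holds for $i-1$, then \eqref{eq:moves} and Proposition~\ref{prop:sound} give $L_{i-1}\le\ell_i$ on $S\cup M$ and $\phi_{L_{i-1}}\le\ell_i$ on $M$. So $\ell_i$ meets the lower constraints of $B_i$. It also meets the upper constraints, since it lies below the profile of $\game$, which is in $B_i$. By Lemma~\ref{lem:realize}, $\ell_i\in\Prof\cap B_i$, and hence $L_i\le\ell_i$. The inequality $u_i\le U_i$ is dual. \qed
\end{proof}

A lower bound for \ouralg{} is thus a lower bound for the whole class. We use a version of the two-armed Markov chain of Haddad and Monmege \cite{HM18}.

\begin{theorem}\label{thm:lower}
Let $r\ge3$ and $0<p\le1/2$. There is a Markov chain with a reachability objective, at most $r$ probabilistic states and positive transition probabilities at least $p$, with the following property. For every $0<\varepsilon<1/2$, every graph-based run needs at least
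\[
\frac16\,p^{-\lceil r/2\rceil}\ln\frac1{2\varepsilon}
\]
rounds to bring the gap at the initial state down to $2\varepsilon$.
\end{theorem}
\begin{proof}
Let $h:=\lceil r/2\rceil\ge2$. Put $q:=p$ if $p\le1/3$, and $q:=1/2$ otherwise. The states are $-h,\dots,h$, where $h$ is a sink won by Even and $-h$ is a sink won by Odd. The initial state $0$ goes to each of $1$ and $-1$ with probability $q$, and stays with probability $1-2q$. A state $j$ with $0<|j|<h$ goes one step away from $0$ with probability $p$, and returns to $0$ otherwise. There are $2h-1\le r$ probabilistic states, and all positive probabilities are at least $p$.

Let $f_i(j)$ be the probability of reaching $h$ from $j$ within $i$ steps, and let $f_i:=0$ for $i<0$. For $0<j<h$, every path from $0$ to $h$ passes through $j$, and every path from $-j$ to $h$ passes through $0$. So $f_i(j)\ge f_i(0)\ge f_i(-j)$. Moreover,
\[
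f_i(-j)=\sum_{k=0}^{h-j-1}p^k(1-p)\,f_{i-1-k}(0)
\]
does not increase with $j$. Hence every state other than $h$ has a path to $-h$ along which $f_i$ never increases.

We claim that $\ell_{i+1}=f_i$ for all $i\ge0$. For $i=0$, both functions are the indicator of $h$. If $\ell_i=f_{i-1}$ for some $i\ge1$, then $\phi_{\ell_i}$ gives the move of each state $j$ the number $f_i(j)$. For $j\ne h$ and $c>f_i(j)$, the path to $-h$ just described has positive probability and violates $\goal_\sq(\phi_{\ell_i},c)$. So $\ell_{i+1}\le f_i=\bellman\ell_i\le\ell_{i+1}$, which proves the claim.

Dually, $1-u_{i+1}(0)$ is the probability of reaching $-h$ within $i$ steps. Thus $(u_{i+1}-\ell_{i+1})(0)$ is the probability of avoiding both sinks for $i$ steps. An excursion from $0$ takes at least one step, and it ends in a sink with probability $x:=2qp^{h-1}\le\min(3p^h,1/2)$. Therefore
\[
(u_i-\ell_i)(0)\ge(u_{i+1}-\ell_{i+1})(0)\ge(1-x)^i\ge\exp(-2xi)\ge\exp(-6p^hi).
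\]
By Theorem~\ref{thm:instance}, the gap of every graph-based run after $i$ rounds is at least as large. \qed
\end{proof}

The proof of Theorem~\ref{thm:main} gives the upper bound $10\,p^{-\lceil r/2\rceil}\lceil\log_2\frac1{2\varepsilon}\rceil$. So the two bounds differ by an absolute constant factor as soon as the gap has to be halved at least once, that is, for all $\varepsilon\le1/4$.

\subsection{Comparison with \cite{PH26}}\label{subsec:comparison}

We recall \textsc{SPG-BVI} \cite[Algorithm~2]{PH26}, and write $\tilde\ell_i,\tilde u_i$ for its bounds. They start at $\bot$ and $\top$. An iteration first applies $\bellman$ to both. It then keeps only the actions of Even that maximize $\phi_{\tilde u_i}$ and the actions of Odd that minimize $\phi_{\tilde\ell_i}$, and solves the resulting subgame qualitatively. An \emph{end component} is a set of states and moves that is closed under successors and strongly connected. On each bottom maximal end component within Even's almost-sure region of the subgame, $\tilde\ell_i$ is raised to the \emph{exit value}. This is the least $\phi_{\tilde\ell_i}(e)$ over the moves $e$ of Odd that start in the component but do not belong to it, or $1$ if there is no such move. The upper bound is lowered dually. The stopping test is that of Algorithm~\ref{alg:main}.

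\begin{proposition}\label{prop:counter}
On the SPG of Example~\ref{ex:four} with initial state $s$, the algorithm \textup{\textsc{SPG-BVI}} does not terminate for any $\varepsilon\le1/8$.
\end{proposition}
\begin{proof}
Put $x_i:=1/2-2^{-i}$. We show that $\tilde\ell_i=(x_i,x_i,1,0)$ at the end of every iteration $i\ge1$. In the first iteration, all actions are kept and Even's almost-sure region is $\{w\}$. This gives $\tilde\ell_1=(0,0,1,0)$.

For $i\ge2$, we have $x_{i-1}/2+1/4=x_i$, so the Bellman step gives $(x_{i-1},x_i,1,0)$. The actions $\alpha,\beta,\gamma$ of $s$ now have the expectations $x_{i-1}<x_i<3/4$, and only the loop $\alpha$ is kept. In the subgame, each move of $t$ has a successor from which $t$ is unreachable, so $t$ is in no end component. The state $s$ with its loop is a bottom end component won by Even, with exit value $\min(x_i,3/4)=x_i$. Hence $\tilde\ell_i=(x_i,x_i,1,0)$.

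The only end component in which Odd can win is the sink $z$. Since $\bellman$ is monotone and fixes $\V$, it follows that $\tilde u_i\ge\V$. So $\tilde u_i(s)-\tilde\ell_i(s)>3/4-1/2\ge2\varepsilon$ for all $i$. \qed
\end{proof}

The convergence proof in \cite{PH26} assumes that the actions kept in late iterations are the actions that would be kept for the limits of the bounds. In our example, the action $\beta$ of $s$ is a minimizer in the limit, but in no iteration after the first. \ouralg{} keeps the idea of \cite{PH26} of alternating expectations with qualitative games, but its updates are continuous (Lemma~\ref{lem:basic}(i)). A restricted subgame appears only in our analysis, through the admissible moves. The price is up to $2\lceil\log_2(m+1)\rceil$ qualitative games per iteration in place of two.

\section{Conclusions and Future Work}\label{sec:conclusion}

Iterating almost-sure levels gives a BVI for SPGs that halves its gap every $O(p^{-\lceil r/2\rceil})$ iterations. No graph-based BVI has tighter bounds on any game after the same number of rounds. For $r\ge3$ and $\varepsilon\le1/4$, the optimal worst-case number of rounds in this class is $\mathrm\Theta(p^{-\lceil r/2\rceil}\log(1/\varepsilon))$.

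We have not evaluated the algorithm experimentally. For parity, the qualitative games of Proposition~\ref{prop:cost} depend only on how the numbers $y(e)$, $0$ and $1$ are ordered, so their solutions can be reused while that order stays the same. It would be useful to bound the total number of qualitative games that a run must solve. Another question is how far the exponent falls if a BVI may also remove self-loops or eliminate a few states numerically.

\end{document}
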